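\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{A Characterization of the Constant-Error Gradient Estimators for which Stochastic Gradient Descent is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we classify the linear gradient estimators, used with a constant perturbation parameter $\delta$ in dimension $d\ge2$, by their stability and convergence. An estimator is stable on all smooth, convex, coercive objectives if and only if its mean is the exact gradient of a convolution of the objective. Every other estimator diverges almost surely on some such objective, from every starting point. This includes Kiefer-Wolfowitz, SPSA and every finite stencil. On strongly convex objectives of condition number $\kappa$, these other estimators can miss the minimizer by order $\kappa\delta$, as an adversarial error would. The optimal order is $\sqrt\kappa\,\delta$, and the optimal order for a stencil of $N$ points is $(\sqrt\kappa+\kappa N^{-2/(d-1)})\delta$. Further, for $d\ge3$ every unstable estimator has a limit cycle on some strongly convex objective, and every finite stencil reproduces arbitrary $(d-1)$-dimensional dynamics to any accuracy. Finally, we characterize the estimators that always converge to a unique point.
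\end{abstract}

\section{Introduction}
\paragraph{}
We study the minimization of $F:\R^d\to\R$, $d\ge2$, by the recursion
\begin{equation}\label{rec}
x_{n+1}=x_n-a(n)\left[g_F(x_n)+M_{n+1}\right],\quad n\ge0,\ \text{in which}
\end{equation}
\begin{itemize}
\item[(i)] $g_F(x)=\delta^{-1}\int F(x+\delta u)\,\nu(du)$ is the mean of a gradient estimator. The $\R^d$-valued measure $\nu$ describes the estimator, and the perturbation parameter $\delta>0$ is constant.
\item[(ii)] The step sizes $a(n)$ are square summable but not summable.
\item[(iii)] $M_{n+1}$ is the deviation of the estimate from its mean.
\end{itemize}

\paragraph{}
In 1952, \textbf{Kiefer and Wolfowitz} \cite{KW} estimated derivatives by central differences. In 1972, \textbf{Katkovnik and Kulchitsky} \cite{KK} introduced smoothed functional schemes, and in 1992 \textbf{Spall} \cite{Spall} introduced simultaneous perturbation stochastic approximation (SPSA). All three have means of the form (i). Since measurement noise is divided by $\delta$, implementations often keep $\delta$ fixed. The resulting error in the gradient does not vanish.

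\paragraph{}
In 2015, \textbf{Ramaswamy and Bhatnagar} \cite{RB} called these \textit{constant-error gradient estimators}, and asked whether the iterates are stable and where they converge. They extended the theorem of \textbf{Borkar and Meyn} \cite{BM} to set-valued mean fields and applied it to
\begin{equation}\label{di}
\dot x(t)\in-\nabla F(x(t))+\overline B_\epsilon(0),
\end{equation}
where $\epsilon$ bounds the error. Under a condition at infinity, they obtained stability and convergence to a neighborhood of the minimum set. This approach was continued in \cite{RB2}, by \textbf{Tadi\'c and Doucet} \cite{TD}, and in 2026 by \textbf{Paul, Shenoy and Mahindrakar} \cite{PSM}. It sees an estimator only through the size of its error, which is also the basis of comparisons such as \cite{BCCS}. For a given objective and a small enough exploration gain, \textbf{Lauand and Meyn} \cite{LM} proved convergence of a single-observation scheme.

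\paragraph{}
A second approach applies when $g_F$ is exactly the gradient of a convolution of $F$. We call such estimators \textit{conservative}. The usefulness of this identity is well known, see \textbf{Ermoliev, Norkin and Wets} \cite{ENW}, \textbf{Flaxman, Kalai and McMahan} \cite{FKM} and \textbf{Nesterov and Spokoiny} \cite{NS}. \textbf{Hu, Prashanth, Gy\"orgy and Szepesv\'ari} \cite{HPGS} formalized the two approaches as two types of biased oracle.

\paragraph{}
The purpose of this paper is to show that this identity is \textit{necessary}, and to answer the two questions of \cite{RB} in terms of $\nu$.
\begin{enumerate}
\item An estimator is stable on all smooth, convex, coercive objectives if and only if it is conservative (Theorem~\ref{stab}).
\item For every non-conservative estimator, the neighborhood predicted by (\ref{di}) has the correct worst-case order $\kappa\delta$. No estimator does better than order $\sqrt\kappa\,\delta$, which nonnegative smoothing kernels attain (Theorem~\ref{radius}). We also find the optimal order for stencils of $N$ points (Theorem~\ref{stencil}).
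\item Inside this neighborhood a non-conservative estimator can cycle forever when $d\ge3$, and a finite stencil can follow essentially any dynamics (Theorem~\ref{univ}).
\item The limit is a unique point for all smooth strongly convex objectives if and only if the estimator is conservative and its kernel preserves convexity (Theorem~\ref{point}).
\end{enumerate}
In Section~\ref{appl} we classify the standard estimators. For instance, a random-direction estimator with independent coordinates is always stable only if the coordinates are Gaussian.

\paragraph{}
\textit{The sufficiency statements, and the upper bounds in Theorem~\ref{radius}, follow from standard arguments. To our knowledge the converses, the lower bounds, the optimal order for finite stencils and the realization of arbitrary dynamics are new.}

\section{Preliminaries and Assumptions}
\subsection{Definitions and Notations}
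\paragraph{}
Norms are Euclidean, and $\ip\cdot\cdot$ is extended bilinearly to $\mathbb C^d$. For a scalar or vector measure $\nu$ we write $|\nu|$ for its total variation and $\hat\nu(\xi)=\int e^{i\ip\xi u}\nu(du)$. For a unit vector $v$, $\nu_v$ is the image of $\nu$ under $u\mapsto\ip vu$. A \textit{trigonometric polynomial} is a finite linear combination of functions $e^{i\ip\xi x}$ with arbitrary real frequencies.

A function is \textit{coercive} if it tends to $+\infty$ as $\nm x\to\infty$. The class $\mathcal C_\kappa$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, for some $\mu,L>0$ with $L/\mu\le\kappa$. We put $\mathcal C=\bigcup_\kappa\mathcal C_\kappa$ and denote the minimizer by $x^*$.

A set is \textit{invariant} for a flow if it is a union of complete orbits. A nonempty compact invariant set is \textit{internally chain transitive} if, for all $\epsilon,T>0$, any two of its points are joined within the set by finitely many orbit segments of duration at least $T$, separated by jumps smaller than $\epsilon$.

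\subsection{The assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $m_k:=\int\nm u^k|\nu|(du)<\infty$ for $0\le k\le3$, and $\nu$ is exact on affine functions: $\nu(\R^d)=0$ and $\int\ip bu\,\nu(du)=b$ for all $b\in\R^d$.
\item[\textbf{(A2)}] $F=F_1+F_2$, where $\nabla F_1$ is $L$-Lipschitz and $F_2$ is $L'$-Lipschitz.
\item[\textbf{(A3)}] The $a(n)>0$ are deterministic, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
\item[\textbf{(A4)}] $x_0\in\R^d$, and $\{M_n\}$ is adapted to a filtration $\{\mathcal F_n\}$, with $E[M_{n+1}|\mathcal F_n]=0$ and $E[\nm{M_{n+1}}^2|\mathcal F_n]\le K(1+\nm{g_F(x_n)}^2)$ for a constant $K$.
\end{itemize}
An \textit{estimator} is a measure satisfying (A1), and an \textit{objective} is a function satisfying (A2). A \textit{run} is a sequence (\ref{rec}) satisfying (A3) and (A4). A run is \textit{exciting} if $\liminf_nE[\,|\ip{M_{n+1}}e|\mid\mathcal F_n]>0$ a.s.\ for each $e\ne0$.

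\paragraph{}
If $\{x_n\}$ is a run for $F$ with parameter $\delta$, then $\{x_n/\delta\}$ is a run for $\delta^{-2}F(\delta\,\cdot)$ with parameter $1$. This change preserves curvature bounds. \textit{In the proofs, and in the rest of this section, we take $\delta=1$.}

By (A1), $g_F$ is Lipschitz with constant $Lm_1+L'm_0$, and
\begin{equation}\label{bias}
\nm{g_{F_1}-\nabla F_1}\le Lm_2/2,\qquad \nm{g_{F_2}}\le L'm_1 .
\end{equation}
For a symmetric matrix $Q$ define
\[
b_Q=\tfrac12\int\ip{Qu}u\,\nu(du),\qquad q_Q(x)=\tfrac12\ip{Qx}x-\ip{b_Q}x .
\]
The linear map $F\mapsto g_F$ then acts as follows:
\begin{equation}\label{action}
\ip bx\mapsto b,\qquad q_Q(x)\mapsto Qx,\qquad e^{i\ip\xi x}\mapsto\hat\nu(\xi)e^{i\ip\xi x}.
\end{equation}

\paragraph{}
In practice one computes a finite sum $\sum_jW_j[F(x_n+U_j)+\zeta_j]$. The vectors $(W_j,U_j)$ are drawn afresh at each step, with $\sum_jW_j=0$ and $E[\nm{W_j}^2(1+\nm{U_j}^4)]<\infty$. The measurement errors $\zeta_j$ are i.i.d., centered, square integrable and independent of everything else. Then $\nu(\cdot)=E\sum_jW_j1\{U_j\in\cdot\}$, and (A4) follows from (\ref{bias}). Such a run is exciting if the $\zeta_j$ are not zero, because Jensen's inequality gives
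\[
E[\,|\ip{M_{n+1}}e|\mid\mathcal F_n]\ge\tfrac12E\Big|\sum_j\ip{W_j}e\zeta_j\Big|>0 .
\]

\paragraph{}
We use three known results.
\begin{itemize}
\item[(RS)] \textbf{Robbins and Siegmund} \cite{RS}. Let $V_n,\alpha_n,\beta_n,\gamma_n\ge0$ be adapted, with $E[V_{n+1}|\mathcal F_n]\le(1+\alpha_n)V_n+\beta_n-\gamma_n$ and $\sum(\alpha_n+\beta_n)<\infty$ a.s. Then $V_n$ converges and $\sum\gamma_n<\infty$ a.s.
\item[(B)] \textbf{Bena\"im} \cite{Benaim}. The limit set of an a.s.\ bounded run is a.s.\ internally chain transitive for $\dot x=-g_F(x)$.
\item[(BD)] \textbf{Brandi\`ere and Duflo} \cite{BD}. Let $g_F$ be $C^2$, and let $\bar x$ be a zero at which $-Dg_F$ has an eigenvalue with positive real part. Then an exciting run converges to $\bar x$ with probability zero.
\end{itemize}

\paragraph{}
An estimator is \textit{conservative} if $\hat\nu(\xi)=i\xi\hat\rho(\xi)$ for a finite signed measure $\rho$, called its \textit{kernel}. Equivalently, $\nu=-\nabla\rho$ as distributions. We begin by showing that this property can be tested one direction at a time.

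\begin{proposition}\label{four}
The following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ is conservative.
\item[(ii)] $\ip{\hat\nu(\xi)}w=0$ whenever $\xi,w\in\R^d$ are orthogonal.
\item[(iii)] For every unit vector $v$, the measure $\nu_v$ takes values in $\R v$.
\end{itemize}
In that case $\rho$ has mass one, and $\bar u=\int u\,\rho(du)$ and $\sigma^2=\int\nm{u-\bar u}^2|\rho|(du)$ are finite. For every objective, $F_\rho(x):=\int F(x+u)\rho(du)$ satisfies
\begin{equation}\label{smooth}
g_F=\nabla F_\rho,\qquad |F_\rho(x)-F(x+\bar u)|\le\frac{L\sigma^2}2+L'\!\int\nm{u-\bar u}\,|\rho|(du).
\end{equation}
\end{proposition}
\begin{proof}
Clearly (i) implies (ii). Since $\hat\nu_v(t)=\hat\nu(tv)$, (ii) and (iii) are equivalent.

Assume (ii). For $\xi\ne0$ we can write $\hat\nu(\xi)=i\xi h(\xi)$, where $h$ is $C^1$ and $|h|\le m_1$. Let $\lambda(du)=\ip u{\nu(du)}$. Taking the divergence in $\xi$ gives $d\,h(\xi)+\ip\xi{\nabla h(\xi)}=\hat\lambda(\xi)$. Hence $\partial_t[t^dh(t\xi)]=t^{d-1}\hat\lambda(t\xi)$. Integrating over $(0,1]$ shows that $h=\hat\rho$, where
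\begin{equation}\label{kernel}
\int\phi\,d\rho:=\int_0^1t^{d-1}\int\phi(tu)\,\lambda(du)\,dt .
\end{equation}
By (A1), $\rho$ has finite second moments and mass $\lambda(\R^d)/d=1$. This proves (i).

For $F\in C_c^\infty$, Fourier inversion gives $g_F=\nabla F_\rho$. Thus
\[
F_\rho(x+b)-F_\rho(x)=\int_0^1\ip{g_F(x+tb)}b\,dt .
\]
Every objective is a pointwise limit of such functions, dominated by a multiple of $1+\nm x^2$. So this identity holds for all objectives, and $g_F=\nabla F_\rho$ because $g_F$ is continuous. The bound in (\ref{smooth}) follows by expanding $F_1$ to first order at $x+\bar u$.
\end{proof}

We say that the kernel \textit{preserves convexity} if $F_\rho$ is convex for every convex objective $F$. Every nonnegative kernel does so.

\section{Stability of gradient descent with constant-error estimators}
\paragraph{}
We first outline the mechanism of instability on an example. In the plane put $s=\pi x_1+\frac\pi2x_2$ and
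\[
F(x)=\tfrac12s^2+\tfrac12\sin s+\tfrac1{10}\sqrt{1+x_2^2}.
\]
This function is strictly convex and coercive. Central differences with $\delta=1$ give $g_F=(\pi s,\ \frac\pi2s+\frac12\cos s+e)$, where $|e|\le\frac1{10}$. The flow of $-g_F$ enters the strip $|s|\le\frac1{10}$ and stays there. In that strip $x_2-x_1/2$ decreases at rate at least $\frac13$, so the flow climbs the valley forever.

The estimator has turned the shape of the valley's cross-section into a force along its floor. Proposition~\ref{four} shows that every non-conservative estimator does this for some cross-section. We now make the argument precise for arbitrary runs.

\subsection{Motion along the floor of a valley}
The first lemma confines one component of a run.

\begin{lemma}\label{conf}
For a run, let $z_n$ and $G_n$ be the orthogonal projections of $x_n$ and $g_F(x_n)$ on a subspace. Let $C$ be a nonempty compact convex subset of that subspace, with nearest point map $\Pi$, and let $\mu>0$. Suppose that a.s.\ $\sup_n\nm{g_F(x_n)}/(1+\nm{z_n})<\infty$ and, for all large $n$,
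\begin{equation}\label{diss}
D_n:=\ip{z_n-\Pi z_n}{G_n}\ge\mu\min\{1,d(z_n,C)^2\}.
\end{equation}
Then $d(z_n,C)\to0$ a.s. Inequality (\ref{diss}) holds whenever $G_n=\mu(z_n-c_n)$ with $c_n\in C$.
\end{lemma}
\begin{proof}
Let $V_n=d(z_n,C)^2$. Since $V_{n+1}\le\nm{z_{n+1}-\Pi z_n}^2$,
\[
E[V_{n+1}|\mathcal F_n]\le V_n-2a(n)D_n+a(n)^2(K+1)(1+\nm{g_F(x_n)}^2).
\]
The last term equals $a(n)^2K_n(1+V_n)$, with $K_n$ adapted and a.s.\ bounded. The negative part of $D_n$ is eventually zero. By (RS), $V_n$ converges and $\sum a(n)\min\{1,V_n\}<\infty$, so $V_n\to0$. The last assertion follows from $\ip{z-\Pi z}{\Pi z-c}\ge0$ for $c\in C$.
\end{proof}

Suppose that $\Psi$ is $\mu$-strongly convex with minimizer $x^\circ$, and that $\nm{g_F-\nabla\Psi}\le\epsilon$. Then (\ref{diss}) holds in $\R^d$ for the ball of radius $\epsilon/\mu$ about $x^\circ$. We recover the approximate drift bound associated with (\ref{di}):
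\begin{equation}\label{approx}
\limsup_n\nm{x_n-x^\circ}\le\epsilon/\mu\quad\text{a.s.}
\end{equation}
In particular, by (\ref{bias}), all runs for $F\in\mathcal C$ are a.s.\ bounded. For them the growth hypothesis of Lemma~\ref{conf} holds automatically.

\begin{lemma}\label{valley}
Let $w$ be a unit vector and write $x=z+yw$ with $z\perp w$. Let $\phi$ be a smooth function of $z$ alone, with $\nm{\nabla^2\phi}\le\frac12$. Suppose that for some $r,\gamma>0$,
\begin{equation}\label{push}
\nm{g_\phi}\le r\ \text{ everywhere},\qquad\ip{g_\phi(x)}w\ge\gamma\ \text{ when }\nm z\le2r .
\end{equation}
\begin{itemize}
\item[(a)] There is a strictly convex, coercive $F$ with Lipschitz gradient such that $F(x_n)\to\infty$ a.s.\ for every run. It is real analytic if $\phi$ is.
\item[(b)] For each $\kappa\ge3$ there is $F\in\mathcal C_\kappa$ such that $\liminf_n\nm{x_n-x^*}\ge\frac23\gamma\kappa$ a.s.\ for every run.
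\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu,\eta\ge0$, $Q=I-(1-\mu)ww^T$ and $b=b_Q$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\ip bw\ge0$, and put
\[
F(x)=\tfrac12\nm z^2-\ip bz+\varsigma\phi(z)+\tfrac\mu2y^2+\eta\sqrt{1+y^2}.
\]
By (\ref{bias}) and (\ref{action}),
\[
g_F(x)=z+(\mu y+\ip bw)w+\varsigma g_\phi(x)+e(x),\qquad\nm{e(x)}\le\eta m_1 .
\]

(a) Take $\mu=0$ and $0<\eta m_1\le\frac12\min\{r,\gamma\}$. Apply Lemma~\ref{conf} in $w^\perp$ to the ball of radius $3r/2$. Almost surely $\nm{z_n}\le2r$ for all large $n$, and then $\varsigma\ip{g_F(x_n)}w\ge\gamma/2$. Also $g_F(x_n)$ is a.s.\ bounded, so the martingale $\sum a(n)M_{n+1}$ converges a.s. Since $\sum a(n)=\infty$, we get $\varsigma y_n\to-\infty$. Hence $F(x_n)\to\infty$.

(b) Take $\eta=0$ and $\mu=3/(2\kappa)\le\frac12$. The Hessian of $F$ lies between $\mu I$ and $\frac32I$, and $x^*\perp w$. Again $\nm{z_n}\le2r$ for all large $n$. For these $n$ we have $\ip{g_F(x_n)}w=\mu(y_n-c_n)$, where
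\[
-\varsigma c_n\in[\gamma/\mu,\ (\nm b+r)/\mu].
\]
Lemma~\ref{conf}, applied in $\R w$, gives $\liminf|y_n|\ge\gamma/\mu=\frac23\gamma\kappa$.
\end{proof}

A single plane wave supplies the function $\phi$.

\begin{lemma}\label{wave}
Let $w\perp\xi$ be a unit vector with $\theta:=|\ip{\hat\nu(\xi)}w|>0$. Let $\beta>0$ satisfy $\beta\nm\xi^2\le\frac12$ and $2\beta m_0\nm\xi\le1$. Then the hypotheses of Lemma~\ref{valley} hold for a real analytic $\phi$, with $\gamma=\beta\theta/2$.
\end{lemma}
\begin{proof}
Choose $\alpha$ with $e^{i\alpha}\ip{\hat\nu(\xi)}w=\theta$. Put $\phi=\beta\cos(\ip\xi z+\alpha)$ and $r=\beta m_0$. Then $\nm{g_\phi}\le r$, and $\ip{g_\phi}w=\beta\theta\cos\ip\xi z$ by (\ref{action}). If $\nm z\le2r$ then $|\ip\xi z|\le1$, so the cosine exceeds $\frac12$.
\end{proof}

\subsection{Stability theorem}
\begin{theorem}[Stability Theorem]\label{stab}
Let $\nu$ be an estimator and $\delta>0$.
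\begin{itemize}
\item[(a)] If $\nu$ is conservative, then for every coercive objective, convex or not, every run is a.s.\ bounded and satisfies $g_F(x_n)\to0$ a.s.
\item[(b)] If $\nu$ is not conservative, there is a real analytic, strictly convex, coercive $F$ with Lipschitz gradient such that $F(x_n)\to\infty$ a.s.\ for every run.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from Proposition~\ref{four}(ii), Lemma~\ref{wave} and Lemma~\ref{valley}(a).

Part (a) is the usual descent argument, see \cite{BT}. By (\ref{smooth}), $F_\rho$ is coercive and has the Lipschitz gradient $g_F$. Hence, for a constant $K'$ and all large $n$,
\[
E[F_\rho(x_{n+1})|\mathcal F_n]\le F_\rho(x_n)-\tfrac12a(n)\nm{g_F(x_n)}^2+K'a(n)^2 .
\]
By (RS), $F_\rho(x_n)$ converges a.s., so the run is bounded. Its limit set is invariant by (B), and $F_\rho$ is constant on it. So it consists of zeros of $g_F$.
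\end{proof}

\begin{remark}
The objective in (b) does not depend on the starting point, the step sizes or the noise. It grows only linearly along $w$, so the condition at infinity of \cite{RB} fails for it. Thus convexity and coercivity can replace that condition exactly for the conservative estimators.
\end{remark}

\section{Convergence on strongly convex objectives}
\paragraph{}
For $F\in\mathcal C$ every estimator is stable. We now ask how far from $x^*$ the iterates end up, and what they do there.

\subsection{The size of the limiting neighborhood}
\paragraph{}
Let $\overline R(\nu,\kappa)$ be the least $t$ such that $\limsup\nm{x_n-x^*}\le t\delta$ a.s.\ for all $F\in\mathcal C_\kappa$ and all runs. Let $\underline R(\nu,\kappa)$ be the supremum of those $t$ for which some $F\in\mathcal C_\kappa$ forces $\liminf\nm{x_n-x^*}\ge t\delta$ a.s.\ for \textit{every} run. Neither number depends on $\delta$, and $\underline R\le\overline R$.

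\begin{theorem}\label{radius}
Let $\kappa\ge3$.
\begin{itemize}
\item[(a)] For every estimator and every $\Lambda\ge\max\{1,m_0\}$,
\[
\frac{\sqrt\kappa}{450\Lambda^2}\le\underline R\le\overline R\le\frac{m_2\kappa}2 .
\]
\item[(b)] If $\nu$ is not conservative, then $\underline R\ge c\kappa$, where $c>0$ depends only on $\nu$.
\item[(c)] If $\nu$ is conservative and its kernel preserves convexity, then $\overline R\le\nm{\bar u}+\sigma\sqrt{2\kappa}$. Moreover, for each $F\in\mathcal C$ all runs converge a.s.\ to the same point.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from (\ref{bias}) and (\ref{approx}). Part (b) follows from Lemmas~\ref{wave} and \ref{valley}(b).

For (c), apply the hypothesis to $F-\frac\mu2\nm\cdot^2$. This shows that $F_\rho$ is $\mu$-strongly convex. By (\ref{approx}) with $\epsilon=0$, all runs converge to its minimizer $x^\circ$. Since $F_\rho(x^\circ)\le F_\rho(x^*-\bar u)$, (\ref{smooth}) gives $F(x^\circ+\bar u)\le F(x^*)+L\sigma^2$. Strong convexity now gives $\nm{x^\circ+\bar u-x^*}\le\sigma\sqrt{2\kappa}$.

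It remains to prove the lower bound in (a). Put $\epsilon=\sqrt{3/\kappa}$ and $\beta=1/(64\Lambda^2)$. It suffices to show that $\underline R\ge\beta/(4\epsilon)$. Fix $\xi$ with $\nm\xi=4\Lambda$ and a unit vector $w_0\perp\xi$. If $|\ip{\hat\nu(\xi)}{w_0}|\ge\epsilon/4$, then Lemmas~\ref{wave} and \ref{valley}(b) give $\underline R\ge\beta\epsilon\kappa/12=\beta/(4\epsilon)$.

Otherwise we use a wave that moves the minimizer more than it moves the iterates. Let $w=w_0\cos t+(\xi/\nm\xi)\sin t$, where $\sin t=\epsilon/(4\Lambda)$. Then
\[
\ip\xi w=\epsilon,\qquad|\ip{\hat\nu(\xi)}w|\le\epsilon/4+m_0\sin t\le\epsilon/2 .
\]
Put $Q=I-(1-\epsilon^2)ww^T$ and $F(x)=q_Q(x)+\beta\sin(\ip\xi x+\alpha)$. Since
\[
\beta\ip{Q^{-1}\xi}\xi\le\beta(16\Lambda^2+1)\le\tfrac12,
\]
the Hessian of $F$ lies between $\frac12Q$ and $\frac32Q$. So $F\in\mathcal C_\kappa$ for every $\alpha$. By (\ref{action}), $\ip{g_F(x)}w$ differs from $\epsilon^2\ip xw$ by at most $\beta\epsilon/2$. Lemma~\ref{conf} therefore gives $\limsup|\ip{x_n}w|\le\beta/(2\epsilon)$ for every run.

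Choose a sign $\varsigma$ with $\varsigma\ip{b_Q}w\ge0$ and let $x^*=Q^{-1}(b_Q+\varsigma\beta\xi)$. Choose $\alpha$ so that $\cos(\ip\xi{x^*}+\alpha)=-\varsigma$. Then $\nabla F(x^*)=0$ and $|\ip{x^*}w|\ge\beta/\epsilon$. Hence $\underline R\ge\beta/(2\epsilon)$.
\end{proof}

In terms of function values, the limiting optimality gap is $O(L\delta^2)$ in case (c). In case (b) it can be of order $\kappa L\delta^2$.

\subsection{The best stencil with a given number of points}
\paragraph{}
Let $\mathcal E(N,\Lambda)$ be the set of estimators that are carried by at most $N$ points of $[-1,1]^d$ and have $m_0\le\Lambda$. The weights are arbitrary vectors. The bound on $m_0$ limits the amplification of measurement noise. Without it one could shrink the stencil, which amounts to changing $\delta$.

\begin{theorem}\label{stencil}
Let $\Lambda\ge d$. There are $c,C>0$, depending only on $d$ and $\Lambda$, such that the following holds for all $N\ge2d$ and $\kappa\ge3$. Every $\nu\in\mathcal E(N,\Lambda)$ satisfies
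\[
\underline R(\nu,\kappa)\ge c\left(\sqrt\kappa+\kappa N^{-2/(d-1)}\right),
\]
and some $\nu\in\mathcal E(N,\Lambda)$, independent of $\kappa$, satisfies
\[
\overline R(\nu,\kappa)\le C\left(\sqrt\kappa+\kappa N^{-2/(d-1)}\right).
\]
\end{theorem}
\begin{proof}
\textit{Lower bound.} By Theorem~\ref{radius}(a) we need only treat the second term. Let $\nu$ have weights $\omega_j$ at the points $u_j$. As in the lower bounds of Bakhvalov \cite{Bakh} for quadrature, we adapt a function to these points. The idea is that, in a suitable direction $w$, the height $\ip{u_j}w$ of most points is nearly determined by their projection $Pu_j$ on $w^\perp$. Put
\[
\ell=\frac1{4\Lambda},\qquad p=\frac1{8\Lambda\sqrt d},\qquad r=\frac\ell6\Big(\frac pN\Big)^{1/(d-1)}.
\]
Call $j$ \textit{bad} if some $k$ satisfies $\nm{u_k-u_j}>\ell$ and $\nm{Pu_k-Pu_j}\le6r$.

Let $w$ be uniform on the sphere. For $b\ne0$, the ratio $\nm{Pb}/\nm b$ has density proportional to $s^{d-2}(1-s^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the ratio is at most $t$ with probability at most $t^{d-1}$. Hence each $j$ is bad with probability at most $N(6r/\ell)^{d-1}=p$. We may therefore fix $w$ such that
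\[
\sum_{j\text{ bad}}\nm{\omega_j}\le p\Lambda .
\]

For $z\in w^\perp$ let $H_0(z)=\ip{u_k}w$, where $k$ is the first index minimizing $\nm{z-Pu_k}$. If $j$ is not bad and $\nm{z-Pu_j}\le3r$, then $\nm{Pu_k-Pu_j}\le6r$, so $|H_0(z)-\ip{u_j}w|\le\ell$. Let $H$ be the convolution of $H_0$ with a standard mollifier of radius $r$. Then $|H|\le\sqrt d$ and $\nm{\nabla^2H}\le C_dr^{-2}$, where $C_d$ depends only on $d$.

By (A1), $\sum_j\ip{\omega_j}w\ip{u_j}w=1$. So, for $\nm z\le2r$,
\[
\ip{g_H(z)}w=\sum_j\ip{\omega_j}wH(z+Pu_j)\ge1-\Lambda\ell-2\sqrt d\,p\Lambda=\tfrac12 .
\]
Let $c_1=\min\{1/(2C_d),1/(\Lambda\sqrt d)\}$ and $\phi=c_1r^2H$. Then $\nm{\nabla^2\phi}\le\frac12$ and $\nm{g_\phi}\le r^2\le r$. Thus (\ref{push}) holds with $\gamma=c_1r^2/2$, and Lemma~\ref{valley}(b) gives $\underline R\ge c_1r^2\kappa/3$.

\textit{Upper bound.} Let $k=\lfloor(N/2d)^{1/(d-1)}\rfloor$. Divide each face $\{u_i=\pm1\}$ of the cube into $k^{d-1}$ equal cubic cells, and give the center of each cell the weight $\pm e_i/(2k^{d-1})$. This is an estimator with $m_0=d$. For $k=1$ it is the Kiefer-Wolfowitz estimator.

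Let $\rho$ be the uniform law on the cube. Then $\partial_iF_\rho(x)$ is half the difference between the averages of $F(x+\cdot)$ over the two faces normal to $e_i$. The average over a cell differs from the value at its center by at most $Ld/(6k^2)$. Hence $\nm{g_F-\nabla F_\rho}\le Ld^{3/2}/(6k^2)$. By the proof of Theorem~\ref{radius}(c), $F_\rho$ is $\mu$-strongly convex and its minimizer is within $\sqrt{2d\kappa/3}$ of $x^*$. Now apply (\ref{approx}) with $\Psi=F_\rho$.
\end{proof}

Thus order $\kappa^{(d-1)/4}$ points are necessary and sufficient for a finite stencil to reach the optimal order $\sqrt\kappa$. Here $N$ counts all points that may be sampled, not the evaluations made in one step.

\subsection{The dynamics inside the neighborhood}
\paragraph{}
Let $f$ be a smooth vector field on $\R^{d-1}$. We say that $\nu$ \textit{reproduces} $f$ if the following holds for every ball $\mathcal B$ and every $\eta>0$. There are a real analytic $F\in\mathcal C$, an injective linear map $J:\R^{d-1}\to\R^d$, a number $\tau>0$ and a field $\tilde f$ with $\nm{\tilde f-f}_{C^1(\mathcal B)}<\eta$ such that
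\[
-g_F(JZ)=\tau J\tilde f(Z)\quad\text{for all }Z\in\R^{d-1},
\]
and every run approaches the hyperplane $J\R^{d-1}$ a.s. By (B), the limit set of a run is then the image of an internally chain transitive set of $\tilde f$.

Placing arbitrary dynamics on an attracting hyperplane is an idea that \textbf{Smale} \cite{Smale} used for competitive systems. Here the dynamics must be produced by a single convex function.

\paragraph{}
Fix a unit vector $v$. For $\xi\in v^\perp$ and a trigonometric polynomial $p$ of one variable, put
\[
T_\xi p=\int p(\ip vu)\,e^{i\ip\xi u}\,\nu(du).
\]
The vectors $T_0p$ with $p$ real form a subspace $V_v$ of $\R^d$. It contains $v$, as one sees by taking $p(s)=t^{-1}\sin ts$ and letting $t\to0$. Put $W_v=V_v\cap v^\perp$. The next lemma says that the objective can exert an arbitrary force in the directions of $W_v$.

\begin{lemma}\label{real}
Let $Q$ be symmetric and positive definite on $v^\perp$, and let $\psi:v^\perp\to W_v$ be smooth with compact support. Then $\nu$ reproduces $f(Y)=-QY+\psi(Y)$. One can also require $\sup_Y\nm{\tilde f(Y)+QY}\le1+\sup\nm\psi$.
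\end{lemma}
\begin{proof}
Extend $\psi$ periodically from a large cube that contains its support and $\mathcal B$. Approximate the extension in $C^1$ by a partial Fourier sum $\operatorname{Re}\sum_{k\ge1}c_ke^{i\ip{\xi_k}Y}$, with $c_k\in W_v+iW_v$. Choose trigonometric polynomials with $T_0p_0=v$ and $T_0p_k=c_k$. For small $\epsilon>0$ define
\[
p_k^\epsilon=p_k-\frac{\ip{T_{\epsilon\xi_k}p_k}v}{\ip{T_{\epsilon\xi_k}p_0}v}\,p_0,\qquad c_k^\epsilon=T_{\epsilon\xi_k}p_k^\epsilon .
\]
As $\epsilon\to0$ the numerator tends to $0$ and the denominator to $1$. So $c_k^\epsilon\to c_k$, and $\ip{c_k^\epsilon}v=0$ by construction.

Write $x=sv+y$ with $y\perp v$. Let $Q_\epsilon x=sv+\epsilon^2Qy$ and
\[
F(x)=q_{Q_\epsilon}(x)-\epsilon\operatorname{Re}\sum_kp_k^\epsilon(s)\,e^{i\epsilon\ip{\xi_k}y}.
\]
In the variables $s$ and $Y=\epsilon y$, the Hessian of $F$ is $\operatorname{diag}(1,Q)+O(\epsilon)$, uniformly in $x$. Hence $F\in\mathcal C$ for small $\epsilon$. By (\ref{action}),
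\[
g_F(x)=sv+\epsilon QY-\epsilon\operatorname{Re}\sum_ke^{i\ip{\xi_k}Y}\,T_{\epsilon\xi_k}\big[p_k^\epsilon(s+\cdot)\big].
\]
At $s=0$ this reads $-g_F(Y/\epsilon)=\epsilon\tilde f(Y)$, where
\[
\tilde f(Y)=-QY+\operatorname{Re}\sum_kc_k^\epsilon e^{i\ip{\xi_k}Y}\in v^\perp .
\]
For a good enough Fourier sum and small $\epsilon$, this field satisfies both required bounds. We take $JY=Y/\epsilon$ and $\tau=\epsilon^2$.

The sum in the formula for $g_F$ is Lipschitz in $s$, uniformly in $Y$ and in small $\epsilon$. Its $v$-component vanishes at $s=0$. Hence $s\ip{g_F(x)}v\ge s^2/2$ for all $x$ when $\epsilon$ is small. Lemma~\ref{conf} with $C=\{0\}$ gives $\ip{x_n}v\to0$ a.s.
\end{proof}

\begin{theorem}\label{univ}
Let $\delta>0$.
\begin{itemize}
\item[(a)] An estimator with finite support reproduces every smooth vector field on $\R^{d-1}$.
\item[(b)] A non-conservative estimator reproduces the first order system of every smooth scalar equation $z^{(d-1)}=\Theta(z,\dot z,\dots,z^{(d-2)})$.
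\item[(c)] Let $d\ge3$ and let $\nu$ be non-conservative. There are a real analytic $F\in\mathcal C$ and a nonconstant periodic orbit of $\dot x=-g_F(x)$ that is a.s.\ the limit set of every exciting run.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $v$ so that the numbers $\ip v{u_j}$ are distinct over the support. By trigonometric interpolation, every weight of $\nu$ lies in $V_v$. The weights span $\R^d$ by (A1), so $W_v=v^\perp$. Apply Lemma~\ref{real} with $Q=I$ and with $\psi(Y)=f(Y)+Y$ cut off outside a larger ball.

(b) By Proposition~\ref{four} there is $\xi\ne0$ such that the real or imaginary part of $\hat\nu(\xi)$ is not parallel to $\xi$. For $v=\xi/\nm\xi$ we then have $W_v\ne\{0\}$. Consider any field
\begin{equation}\label{single}
f(Z)=-SDS^{-1}Z+\psi_0(Z)\,e,
\end{equation}
where $D$ is diagonal and positive, $e\ne0$, and $\psi_0$ is a smooth scalar function with compact support. Choose a linear isometry $O:\R^{d-1}\to v^\perp$ with $OS^{-1}e\in W_v$. The substitution $Y=OS^{-1}Z$ puts $f$ in the form of Lemma~\ref{real}, with $Q=ODO^{-1}$. So $\nu$ reproduces (\ref{single}).

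On any ball, the system of a scalar equation agrees with such a field. Take for the linear part a companion matrix with distinct negative eigenvalues, take $e=e_{d-1}$, and cut off the remainder.

(c) Let $\chi$ be smooth and negative on $(1,\infty)$, with $\chi(t)=1-t$ for $t\le2$ and $\chi(t)=-3$ for large $t$. Let $f$ be the field
\[
\dot Z_1=Z_2,\qquad\dot Z_2=-Z_1+\chi(\nm Z^2)Z_2,\qquad\dot Z_j=-Z_j\quad(j\ge3).
\]
It has the form (\ref{single}) with $\psi_0=(\chi+3)Z_2$, because $\lambda^2+3\lambda+1$ has distinct negative roots.

All compact invariant sets of $f$ lie in the $(Z_1,Z_2)$-plane, where $\frac d{dt}\nm Z^2=2\chi Z_2^2$. In this plane $(\nm Z^2-1)^2$ decreases strictly along every orbit other than the origin and the unit circle. These two orbits are therefore the only internally chain transitive sets, see \cite[Proposition 6.4]{Benaim}. Both are hyperbolic. The origin has the unstable eigenvalues $(1\pm i\sqrt3)/2$, and the nontrivial multipliers of the circle equal $e^{-2\pi}$.

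By the last assertion of Lemma~\ref{real}, all compact invariant sets of $\tilde f$ lie in a ball that does not depend on $\mathcal B$ or $\eta$. Take $\mathcal B$ larger than this ball. As $\eta\to0$, any Hausdorff limit of internally chain transitive sets of $\tilde f$ is internally chain transitive for $f$. Indeed, chains can be subdivided into segments with durations in $[T,2T]$, on which the flows converge uniformly. So for small $\eta$ each such set is close to the origin or to the circle. By hyperbolicity, it is then the continued equilibrium, which is still linearly unstable, or the continued periodic orbit. Now (B) leaves these two possible limit sets, and (BD) excludes the first.
\end{proof}

\begin{remark}
Hyperbolic attractors persist under $C^1$ perturbations, and chaotic ones exist for flows in $\R^3$. By (a), for $d\ge4$ the mean field of every finite stencil has a chaotic attractor on some strongly convex objective.
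\end{remark}

\subsection{Convergence to a unique point}
\begin{theorem}\label{point}
The following are equivalent.
\begin{itemize}
\item[(i)] For every $F\in\mathcal C$ there is a point to which all runs converge a.s.
\item[(ii)] For every convex objective, $\ip{g_F(x)-g_F(x')}{x-x'}\ge0$ for all $x,x'$.
\item[(iii)] $\nu$ is conservative and its kernel preserves convexity.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{radius}(c) shows that (iii) implies (i).

Suppose that (ii) fails for $F,x,x'$. After mollifying, we may assume that $\nabla F$ is Lipschitz. Put $a=x-x'$ and $b=g_F(x')-g_F(x)$, so that $\ip ab>0$. The matrix
\[
Q=I-\frac{aa^T}{\nm a^2}+\frac{bb^T}{\ip ab}
\]
is positive definite and $Qa=b$. Thus $F+q_Q\in\mathcal C$, and its mean field takes the same value at $x$ and $x'$. After adding a linear function, both points are zeros of the mean field. The noise-free runs from $x$ and $x'$ are constant, so (i) fails.

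Assume (ii), and let $F=\varphi(\ip vx)$ be a convex objective. Then $g_F$ is unchanged by translations in $v^\perp$. Translating $x$ alone in (ii) shows that $g_F(x)-g_F(x')\in\R v$ for all $x,x'$. Apply this to $\varphi(s)=s^2/2$ and to $\varphi(s)=s^2/2+t^{-2}\cos ts$, where $t\ne0$. By (\ref{action}), for $w\perp v$ the function $s\mapsto\operatorname{Re}(\ip{\hat\nu(tv)}we^{its})$ is constant. Hence $\ip{\hat\nu(tv)}w=0$, and $\nu$ is conservative. Since $g_F=\nabla F_\rho$, (ii) now says that $\rho$ preserves convexity.
\end{proof}

\section{Applications: The classical estimators \& estimators of higher order}\label{appl}
\subsection{Kiefer-Wolfowitz, SPSA and smoothed functionals}
\paragraph{}
Consider the two-point estimate
\[
\frac{F(x+\delta U)-F(x-\delta U)}{2\delta}\,W,
\]
where $U$ has a symmetric law and (A1) holds. It is a \textit{random-direction} estimator if $W=U$. It is a \textit{product} estimator if the $U_i$ are i.i.d.\ and $W_i=\omega(U_i)$ for an odd function $\omega$. SPSA is the product estimator with $\omega(t)=1/t$. With random signs it is also a random-direction estimator. Taking $U$ uniform on $\{\pm\sqrt d\,e_i\}$ gives the Kiefer-Wolfowitz mean field with parameter $\sqrt d\,\delta$.

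\begin{proposition}\label{classic}
\begin{itemize}
\item[(a)] An estimator that has an atom is not conservative.
\item[(b)] A random-direction estimator is conservative if and only if the law of $U$ is rotation invariant. Its kernel is then nonnegative.
\item[(c)] A product estimator is conservative if and only if the law $P$ of $U_1$ satisfies $P'=-\omega P$ as distributions. In particular, SPSA is not conservative for any $P$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $\nu(\{u_0\})=b\ne0$. By Fubini's theorem, for almost every $v$ the hyperplane $u_0+v^\perp$ carries no $|\nu|$-mass outside $u_0$. Choose such a $v$ not parallel to $b$. Then $\nu_v$ takes the value $b\notin\R v$, and Proposition~\ref{four}(iii) fails.

(b) If $P$ is the law of $U$, then $\nu(du)=u\,P(du)$ and $\hat\nu=-i\nabla\hat P$. This is parallel to $\xi$ everywhere exactly when $\hat P$ is constant on spheres. In (\ref{kernel}) we have $\lambda(du)=\nm u^2P(du)\ge0$.

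(c) Put $k(t)=E[\omega(U_1)e^{itU_1}]$, so that $k(0)=0$ and $k'(0)=i$. The $j$-th component of $\hat\nu(\xi)$ is $k(\xi_j)\prod_{l\ne j}\hat P(\xi_l)$. At $\xi=(t,t',0,\dots,0)$, Proposition~\ref{four}(ii) requires
\[
t'k(t)\hat P(t')=t\hat P(t)k(t').
\]
Dividing by $t'$ and letting $t'\to0$ gives $k(t)=it\hat P(t)$, that is, $\omega P=-P'$. Conversely, this identity makes $P^{\otimes d}$ a kernel. For $\omega(t)=1/t$ it forces $P$ to be a multiple of $dt/|t|$ on each half-line. No probability law on $\R\setminus\{0\}$ has this form.
\end{proof}

Thus the Gaussian and spherical smoothed functional schemes satisfy Theorems~\ref{stab}(a) and \ref{radius}(c). Theorems~\ref{stab}(b), \ref{radius}(b) and \ref{univ}(b),(c) apply to Kiefer-Wolfowitz, to SPSA and to every finite stencil. By Maxwell's theorem, a rotation invariant law with independent coordinates is Gaussian, which gives the example in the introduction.

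For random-direction estimators and $F\in\mathcal C$ we have, with $\delta=1$,
\[
\operatorname{div}g_F(x)=\tfrac12E\ip U{\nabla F(x+U)-\nabla F(x-U)}>0 .
\]
Bendixson's criterion excludes cycles in the plane, so the condition $d\ge3$ in Theorem~\ref{univ}(c) cannot be dropped.

\paragraph{}
The objective in Theorem~\ref{stab}(b) depends on $\delta$. For random-direction estimators, one nonsmooth objective works for all $\delta$ at once.

\begin{corollary}
Suppose that the law of $U$ in a random-direction estimator is not rotation invariant. There is a convex, coercive, positively homogeneous $F$ such that $F(x_n)\to\infty$ a.s., for every $\delta>0$ and every run.
\end{corollary}
\begin{proof}
Choose unit vectors $w\perp v$ with $\ip{\nu_v}w\ne0$. Put $T=\ip vU$ and $\Gamma(s)=E[U(s+T)^+]$. The second distributional derivative of $\Gamma$ is the reflection of $\nu_v$. So, after changing the sign of $w$ if necessary, $\ip{\Gamma(s_0)}w>0$ for some $s_0$.

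Let $I$ be the open interval $|s|<\operatorname{ess\,sup}T$. Outside $I$, $\Gamma$ equals $0$ or $v$, so $s_0\in I$. The function $\ip\Gamma v$ has limits $0$ and $1$ at $-\infty$ and $+\infty$. Its a.e.\ derivative $E[T1\{T>-s\}]$ is positive on $I$. Hence $\lambda:=\ip{\Gamma(s_0)}v\in(0,1)$. Moreover, there are $\gamma>0$ and a compact interval $C$ around $s_0$ such that
\[
\ip{\Gamma(s)}w\ge\gamma\ \text{ on }C,\qquad\operatorname{sign}(s-s_0)\big(\ip{\Gamma(s)}v-\lambda\big)\ge\gamma\ \text{ off }C .
\]

For $x=sv+y$ with $y\perp v$, put $F(x)=s^+-\lambda s+\eta\nm y$, where $\eta m_1=\gamma/2$. For $\delta=1$, the field $g_F$ is bounded and lies within $\gamma/2$ of $\Gamma(s)-\lambda v$. Lemma~\ref{conf} gives $d(s_n,C)\to0$, so $\liminf\ip{g_F(x_n)}w\ge\gamma/2$. As in Lemma~\ref{valley}(a), $\ip{x_n}w\to-\infty$. Finally, $\delta^{-2}F(\delta\,\cdot)=F/\delta$, and a constant factor can be absorbed in the step sizes.
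\end{proof}

\subsection{Estimators of higher order}
\paragraph{}
A common way to reduce bias is to make the estimator exact on polynomials of higher degree, see \cite{BP,PBP}. This is incompatible with the optimal dependence on $\kappa$. The statement is analogous to Godunov's order barrier for monotone difference schemes \cite{God}.

\begin{corollary}
Suppose that $\int p\,d\nu=\nabla p(0)$ for all polynomials $p$ of degree at most three. Then $\overline R(\nu,\kappa)\ge c\kappa$ for some $c>0$ and all $\kappa\ge3$. In particular, the conditions of Theorem~\ref{point} fail.
\end{corollary}
\begin{proof}
By Theorem~\ref{radius}(b) we may assume that $\nu$ is conservative. Since $\hat\nu$ is bounded, $\hat\rho\not\equiv1$. So some $\rho_v$ is not the unit mass at $0$. By (\ref{kernel}) and exactness on cubics,
\[
0=\int t^2\rho_v(dt)=2\int_0^\infty t\left[\rho_v((t,\infty))+\rho_{-v}((t,\infty))\right]dt .
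\]
The two tails are right continuous and do not both vanish identically. Hence one of them, say the first, is negative on an interval.

Take a smooth $\varphi$ that vanishes far to the left, with $0\le\varphi''\le1$ and with $\varphi''\not\equiv0$ supported in that interval. Then $\varphi'\ge0$, while
\[
-\gamma:=\int\varphi'\,d\rho_v=\int\varphi''(t)\,\rho_v((t,\infty))\,dt<0 .
\]
Let $\mu=1/(\kappa-1)$ and $F(x)=\varphi(\ip vx)+\gamma\ip vx+\frac\mu2\nm x^2$. Then $F\in\mathcal C_\kappa$ and $g_F(0)=0$, whereas $\ip v{x^*}\le-\gamma/\mu$. The noise-free run from $0$ gives $\overline R\ge\gamma(\kappa-1)$. The last assertion follows from Theorem~\ref{radius}(c).
\end{proof}

\section{Final discussion on the scope of the classification}
\paragraph{}
The inclusion (\ref{di}) treats the error of an estimator as adversarial. One might expect this to be pessimistic, since the error is a fixed linear function of a convex objective. For non-conservative estimators it is not. The objective can direct the error along a flat valley, and by Lemma~\ref{real} it can even prescribe how the error varies from point to point. For conservative estimators the error is the gradient of $F_\rho-F$, and (\ref{smooth}) prevents it from accumulating.

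\paragraph{}
The criterion depends only on the mean of the estimator, and Proposition~\ref{four} reduces it to one Fourier transform. Averaging more samples per step therefore changes none of the conclusions. The negative results concern worst-case objectives. They are consistent with good behavior on a given smooth objective when $\delta$ is small enough. Assumption (A1) excludes very heavy-tailed perturbations, and we have not treated estimators that are nonlinear in the function values.

\section{Conclusions}
\paragraph{}
A linear gradient estimator with a constant perturbation parameter is stable on all smooth, convex, coercive objectives exactly when it is conservative. Every other estimator can diverge, loses a factor of order $\sqrt\kappa$ in worst-case accuracy, and can cycle on strongly convex objectives when $d\ge3$. We also found the optimal accuracy of finite stencils and characterized convergence to a unique point.

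\paragraph{}
Two questions remain open. The first is the growth of $\overline R$ for those conservative estimators that neither preserve convexity nor are exact on cubics. The second is whether a similar classification holds when the law of the perturbation adapts to the past iterates.

\end{document}
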